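# Traffic-Oblivious Channel Assignment in Multi-radio Wireless Mesh Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mesh routers with commodity radios keep their channels for a long time, but their traffic changes. We ask how much throughput is lost if the channels are fixed before the traffic is known and only routing and scheduling adapt. We consider $n$ nodes in the plane with range-based interference, $K$ channels, $I\ge2$ radios per node, at most $\Delta$ nodes in range of any node, and traffic destined for gateways. The benchmark knows the traffic and may switch channels for every packet.

Suppose first that short links run within a constant factor of the highest link rate. Then one assignment comes within a factor $O(\min\{K/I,\,1+(\Delta/K)^{1/I}\})$ of the benchmark for all load vectors simultaneously. In particular, two radios and no traffic information give a constant factor when $\Delta=O(K)$. A forecast accurate within a factor $\beta$ replaces $\Delta/K$ by $\min\{\beta,\Delta/K\}$. Against a load vector fixed in advance, a random assignment achieves $O(\min\{K/I,\,1+\log n/(I\log(2K/I))\})$ with high probability. All three bounds are optimal in the worst case, up to constant factors.

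For arbitrary link rates we achieve $O(\sqrt{K/I}+K\log\Delta/I^2)$. For every fixed $\varepsilon>0$, this is optimal up to a factor $O((K/I)^\varepsilon)$ on networks whose size is a sufficiently large polynomial in $K/I$.

**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Network Architecture and Design

**General Terms:** Algorithms, Theory

**Keywords:** Channel assignment, competitive ratio, expanders, wireless mesh networks

## 1. INTRODUCTION

An infrastructure mesh network carries the traffic of its routers over several wireless hops to wired gateways. Interference limits its capacity. The standard remedy is to give each router several radios and spread transmissions over orthogonal channels. There are usually more channels than radios per router, and commodity radios cannot be retuned from one packet to the next. The operator must therefore choose a static channel assignment, which decides both the usable links and the competition among them.

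Alicherry, Bhatia and Li [1] gave an algorithm that chooses channels, routes and a schedule together. With $K$ channels and $I$ radios per node, it comes within a factor $O(K/I)$ of the best fair throughput. It takes the load of every router as input and is run again when the loads change. Routes and schedules are cheap to change. Retuning a radio, however, removes links that are in use and can force other nodes to retune. A second line of work therefore studies assignments that do not depend on the traffic [5, 12]. These minimize measures of interference, and do not guarantee throughput relative to the optimum for the actual load.

We determine what an assignment can guarantee when it is fixed before the load is known. We use the model of [1], with $I\ge2$, and compare against an optimum that knows the load and switches channels freely. The answer depends on whether the network has *fast short links*, meaning that nearby nodes communicate within a constant factor of the highest rate. Longer links may be slow or asymmetric. Let $\Delta$ be the largest number of nodes in range of one node. We obtain the following results.

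- **One assignment for every load.** With fast short links and no traffic information, the best worst-case ratio is $\Theta(\min\{K/I,\,1+(\Delta/K)^{1/I}\})$. It is constant with two radios if $\Delta=O(K)$, and at higher densities once $I=\Omega(\log(\Delta/K))$ (Theorems 1 and 4).

- **The value of a forecast.** With fast short links and loads known within a factor $\beta$, the same formula holds with $\min\{\beta,\Delta/K\}$ in place of $\Delta/K$. Thus only the $I$-th root of the forecast error is paid (Theorems 1 and 4).

- **The value of randomness.** With fast short links and a load chosen independently of the assignment, the best worst-case ratio on $n$ nodes is $\Theta(\min\{K/I,\,1+\log n/(I\log(2K/I))\})$ (Theorems 2 and 5).

- **Arbitrary link rates.** An assignment computed from node positions alone has ratio $O(\sqrt{K/I}+K\log\Delta/I^2)$. Once $I\ge K^{1/3}\log^{2/3}\Delta$, this is the square root of the ratio in [1]. Conversely, for each $\varepsilon>0$ there are networks of size polynomial in $K/I$ on which every assignment, even a random one, loses $\Omega((K/I)^{-\varepsilon}\max\{\sqrt{K/I},K/I^2\})$. A constant ratio for arbitrary rates therefore requires $I=\Omega(K)$ (Theorems 3 and 6).

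The lower bounds hold even against the best *static* assignment for the given load. They measure the cost of not knowing the traffic, rather than the cost of not switching. Our results are asymptotic: the constants are large, and we report no simulations.

Section 2 describes the model, and Section 3 states the problem and outlines the algorithm. Sections 4, 5 and 6 treat scheduling, channel assignment and routing, and Section 7 proves the guarantees for fast short links. Section 8 covers arbitrary rates and Section 9 the lower bounds. Section 10 discusses related work, and Section 11 concludes.

## 2. SYSTEM MODEL AND ASSUMPTIONS

### 2.1 System Architecture

The network is a set $V$ of $n$ nodes in the plane. Some are *gateways*, with unlimited wired capacity, and the others are *routers*. Every node has $I$ radios and there are $K$ channels, where $2\le I\le K$. A *load vector* $l$ is a nonzero, nonnegative vector on $V$ that vanishes on the gateways. Traffic may be split over several paths and delivered to any gateway.

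A *channel assignment* $F$ gives each node $v$ a set $F(v)$ of at most $I$ channels. For a link $e=(u,v)$ we write $F(e)=F(u)\cap F(v)$.

### 2.2 Transmission and Interference Model

Each ordered pair of nodes at distance at most $R_T$ is a *link* $e$, with a rate $c(e)>0$ per channel. Two links *interfere* if an end of one is within distance $R_I=qR_T$ of an end of the other. Here $q\ge1$ is a constant. The *density* $\Delta\ge2$ bounds the number of nodes within distance $R_T$ of any node, including that node.

A *transmission* is a pair consisting of a link and a channel. A set of transmissions can be active together if no two on the same channel interfere and no node takes part in more than $I$ of them. A *schedule* divides one unit of time among finitely many such sets. The *airtime* of a link is its active time summed over all channels. The link can carry $c(e)$ times its airtime.

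A schedule *respects* $F$ if it uses each link $e$ only on channels of $F(e)$. The limit of $I$ transmissions per node is then automatic, since links with a common node interfere.

### 2.3 Assumptions on Link Rates and Traffic

The network has *fast short links*, with constants $0<\gamma\le1$ and $\kappa\ge1$, if every link of length at most $\gamma R_T$ has rate at least $\max_e c(e)/\kappa$. The 802.11a rates used in [1] satisfy this with $\gamma=1/3$ and $\kappa=1$. We make this assumption in Sections 5–7 only. Hidden constants in the upper bounds depend only on $q$ and, in those sections, on $\gamma$ and $\kappa$.

The operator may have a forecast $\hat l$ with error $\beta\ge1$. A load vector is then *admissible* if $\hat l/\beta\le l\le\hat l$. We write $\beta=\infty$ when there is no forecast, in which case every load vector is admissible.

## 3. PROBLEM FORMULATION AND ALGORITHM OVERVIEW

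As in [1], the throughput for $l$ is the largest $\lambda$ such that every router $v$ can deliver $\lambda l(v)$ to the gateways. We distinguish three versions:

- $\lambda_F(l)$ allows the schedules that respect $F$.
- $\lambda_{\rm st}(l)=\max_F\lambda_F(l)$ is the static optimum.
- $\lambda_{\rm sw}(l)$ allows all schedules, so radios may switch channels.

Clearly $\lambda_F\le\lambda_{\rm st}\le\lambda_{\rm sw}$. We call $F$ *$\rho$-competitive* if $\lambda_F(l)\ge\lambda_{\rm sw}(l)/\rho$ for every admissible $l$. Put

$$\xi=\min\Big\{\beta,\frac{\Delta}{K}\Big\},\qquad \rho_1=\min\Big\{\frac KI,\,1+\xi^{1/I}\Big\},\qquad \rho_2=\min\Big\{\frac KI,\,1+\frac{\log n}{I\log(2K/I)}\Big\}.$$

Our algorithm for fast short links cuts the plane into small cells and has four steps. The first two are performed once, before the load is known.

1. **Backbone.** We select links between cells by their rates alone. Inside each cell, we join their ends by an expander.
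2. **Access.** The remaining nodes receive channel sets chosen so that heavily loaded nodes cannot be confined to few channels.
3. **Routing.** Given the load, we solve a linear relaxation and retain only its total flows between cells. The backbone can carry these totals up to a constant factor.
4. **Scheduling.** We scale the flow and let nearby cells take turns.

We start with the last step.

## 4. LINK SCHEDULING: NECESSARY AND SUFFICIENT CONDITIONS

Partition the plane into half-open squares of diagonal $\gamma R_T$, taking $\gamma=1$ when rates are arbitrary. A *cell* is the set of nodes in one square, if it is nonempty. Any two nodes of a cell are joined by links, so a cell has at most $\Delta$ nodes.

There are constants $D$ and $\chi$, depending only on $q$ and $\gamma$, with two properties. Each cell has links to at most $D$ other cells. A periodic pattern colors the cells with $\chi$ colors so that distinct cells of one color are more than $R_I+2R_T$ apart.

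Let $E(Q)$ be the set of links with at least one end in cell $Q$. Consider flows $f\ge0$ with net outflow $\lambda l(v)$ at each router and nonnegative net inflow at each gateway. Write $x(e)=f(e)/c(e)$. Let $\lambda^*(l)$ be the optimum of the linear program that maximizes $\lambda$ subject to

$$\sum_{e\ni v}x(e)\le I\quad\text{for every node }v,\tag{1}$$

$$\sum_{e\in E(Q)}x(e)\le K\quad\text{for every cell }Q.\tag{2}$$

**LEMMA 1.** $\lambda_{\rm sw}(l)\le\lambda^*(l)$.

PROOF. A node takes part in at most $I$ transmissions at a time. The links of $E(Q)$ interfere pairwise, so at most one is active on each channel. Averaging over time gives (1) and (2). □

**LEMMA 2.** *Let $x(e,i)\ge0$ be given for $i\in F(e)$. Suppose that, for every cell $Q$ and channel $i$, the sum of $x(e,i)$ over links with tail in $Q$ is at most $L$. Then some schedule respecting $F$ activates each $(e,i)$ for time $x(e,i)/(\chi L)$.*

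PROOF. Give each color an interval of length $1/\chi$. During that interval, every cell of the color runs the links with tail in it one after another, independently on each channel. Links run by distinct cells of one color do not interfere. □

**COROLLARY 1.** *The common assignment $F(v)=\{1,\dots,I\}$ is $\chi K/I$-competitive for arbitrary rates.*

PROOF. Apply Lemma 2 to an optimal solution of the linear program, with $x(e,i)=x(e)/I$ and $L=K/I$. □

Thus a ratio of order $K/I$ needs no knowledge of the traffic.

## 5. A CHANNEL ASSIGNMENT ALGORITHM

Let $z=\lfloor K/I\rfloor$, so that $Iz\le K\le2Iz$. Arrange $Iz$ channels in an array with $I$ rows and $z$ columns. A *word* is a set of $I$ channels containing one from each row. Let $h=\lfloor I/2\rfloor\ge I/3$.

We use the following standard fact. There are absolute constants $d_0$ and $\eta>0$ such that, for every $b$, one can construct in polynomial time a graph $H_b$ on $\{1,\dots,b\}$ with these properties: its degrees are at most $d_0$, and at least $\eta\min\{|S|,b-|S|\}$ edges leave every vertex set $S$. For large $b$ see [2]. For bounded $b$ a path suffices.

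Set $B=2D+2$ and $A=B+d_0$. The *width* of a cell is

$$b_Q=\max\{1,\ \min\{z,\lfloor|Q|/A\rfloor\}\}.$$

If $b_Q\ge2$ then $|Q|\ge Ab_Q$. If $b_Q<z$ then $|Q|\le2Ab_Q$.

**ALGORITHM 1.** *Oblivious channel assignment*

*Phase 1.* Perform rounds $j=1,\dots,z$. A node is *free* in round $j$ if it was not selected in an earlier round. Make the following selections.

- For each ordered pair of distinct cells $Q,Q'$ of width at least $j$, select both ends of a fastest link from a free node of $Q$ to a free node of $Q'$, if one exists. This link is the $j$-th *bridge* from $Q$ to $Q'$.
- In each cell of width at least $j$, select a free gateway, if one exists. This is the cell's $j$-th *port*.
- In each cell of width at least $j$, select any free node $a_j$. This is the cell's $j$-th *anchor*.

Every node selected in round $j$ receives all of column $j$. A node may have several roles within one round.

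*Phase 2.* In each cell $Q$, choose a separate unselected node for every edge $\{j,j'\}$ of $H_{b_Q}$. This *connector* receives the top $h$ channels of column $j$ and the top $h$ channels of column $j'$.

*Phase 3.* If $b_Q<z$, give each remaining node of $Q$ one of the columns $1,\dots,b_Q$, using the columns as evenly as possible. If $b_Q=z$, the remaining nodes are *access nodes*. Each receives a word, chosen as in Section 7.

**LEMMA 3.** *Algorithm 1 is well defined and gives each node at most $I$ channels. In any cell, at most $3A$ nodes other than connectors and access nodes receive a given column.*

PROOF. A round selects at most $B$ nodes in a cell. A cell of width one needs one anchor, selected in the first round, and no connectors. A wider cell has at least $(B+d_0)b_Q$ nodes, which suffices for Phases 1 and 2. Every node receives a column, a word, or $2h\le I$ channels. Finally, when $b_Q<z$, Phase 3 gives each column to at most $2A$ further nodes. □

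## 6. ROUTING

Scale the rates so that the highest is $1$. Fix a load vector $l$ and an optimal solution $(\lambda,f)$ of the linear program. Then $f(e)\le x(e)$ for all links. Call $\lambda l(v)$ the *traffic* of $v$. Constraints (1) and (2) give

$$\lambda l(v)\le I,\qquad \sum_{v\in Q}\lambda l(v)\le K\le2Iz.\tag{3}$$

They also give

$$\sum_{e\in E(Q)}x(e)\le\min\{I|Q|,K\}\le2AIb_Q.\tag{4}$$

Let $\phi(Q,Q')$ be the total flow on links from $Q$ to $Q'$. Let $g(Q)$ be the total flow absorbed by the gateways of $Q$.

### 6.1 Capacity of the Backbone

Although bridges and ports were selected without knowing $l$, they can carry these totals up to a constant factor.

**LEMMA 4.** *Let $Q\ne Q'$ and $b=\min\{b_Q,b_{Q'}\}$. Let $c_j$ be the rate of the $j$-th bridge from $Q$ to $Q'$, or $0$ if there is none. Then $\phi(Q,Q')\le4AI\sum_{j=1}^b c_j$.*

PROOF. Charge a link from $Q$ to $Q'$ to the first round $j\le b$ in which one of its ends is selected, if there is such a round. Both ends were free in that round, so its rate is at most $c_j$. The round selects at most $2B$ nodes of $Q\cup Q'$. By (1), the links charged to it carry at most $2BIc_j$.

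An uncharged link had both ends free in all $b$ rounds. Its rate is therefore at most $\min_j c_j\le\frac1b\sum_jc_j$. By (4), applied to the narrower cell, the uncharged links have total airtime at most $2AIb$. They carry at most $2AI\sum_jc_j$. Adding the bounds and using $B\le A$ proves the claim. □

**LEMMA 5.** *If $Q$ has $p$ ports, then $g(Q)\le2AIp$.*

PROOF. The ports are selected in rounds $1,\dots,p$. If $p=b_Q$, use (4). Otherwise no gateway of $Q$ was free in round $p+1$. Then $Q$ has at most $Bp$ gateways, and each absorbs at most $I$ by (1). □

### 6.2 Traffic Routing Algorithm

We say that $F$ has *access congestion* at most $L$ for $l$ if the following holds in every cell. For every set $C$ of channels, the access nodes whose words are contained in $C$ have total traffic at most $L|C|$.

**LEMMA 6.** *Suppose that the network has fast short links and that $F$ is produced by Algorithm 1. If $F$ has access congestion at most $L\ge1$ for $l$, then $\lambda_F(l)=\Omega(\lambda^*(l)/L)$. The routes and schedule can be computed in polynomial time.*

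PROOF. We route the full traffic $\lambda l$ with airtime $O(L)$ per cell and channel, and then apply Lemma 2. A transfer from a node to itself needs no transmission and is omitted.

*Step 1: between cells.* Divide $\phi(Q,Q')$ among the bridges from $Q$ to $Q'$ in proportion to their rates. By Lemma 4, each bridge has airtime at most $4AI$, and hence flow at most $4AI$. Spread the airtime of a $j$-th bridge evenly over column $j$. The bridges leaving a cell then use airtime at most $4AD$ on any channel.

*Step 2: into the gateways.* Divide $g(Q)$ equally among the ports of $Q$. By Lemma 5, each absorbs at most $2AI$.

*Step 3: to and from the anchors.* In each cell make the following transfers.

- The head of each incoming $j$-th bridge forwards its flow to $a_j$. The anchor $a_j$ supplies the tails of the outgoing $j$-th bridges and the $j$-th port. These are at most $B$ transfers of size at most $4AI$, each spread evenly over column $j$.
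- Each node that is neither a connector nor an access node sends its own traffic to the anchor of its column, spread evenly over that column. By Lemma 3 and (3), this puts at most $3A$ on a channel.
- Each connector sends its own traffic to one of its two anchors, spread evenly over their $h$ common channels. This puts at most $3d_0$ on a channel.
- Any set $U$ of access nodes has traffic at most $L\,|\bigcup_{v\in U}F(v)|$. By the max-flow min-cut theorem, their traffic can be divided among the channels of their words with at most $L$ on each channel. A portion placed on a channel of column $j$ is sent on that channel to $a_j$.

Altogether, each channel carries flow $O(L)$ in this step. Each anchor sends and receives $O(LI)$.

*Step 4: between the anchors.* Let $\delta_j$ be the amount delivered to $a_j$ in Step 3 minus the amount it must supply. Then $|\delta_j|\le L'I$ for some $L'=O(L)$. We have preserved the cell's total traffic, its absorption and its exchanges with other cells. Conservation of $f$ therefore gives $\sum_j\delta_j=0$. Hence every set $S$ of column indices satisfies

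$$\Big|\sum_{j\in S}\delta_j\Big|\le L'I\min\{|S|,b_Q-|S|\}.$$

By expansion and the max-flow min-cut theorem, a flow in $H_{b_Q}$ with at most $L'I/\eta$ on each edge cancels all these imbalances. Send the flow from $j$ to $j'$ from $a_j$ to the corresponding connector, and from there to $a_{j'}$. Spread each hop evenly over its $h$ common channels. This adds at most $3d_0L'/\eta$ to any channel.

The resulting flow delivers $\lambda l(v)$ from every router to the gateways. Steps 3 and 4 use only links inside cells, whose rates are at least $1/\kappa$. The airtime per cell and channel is thus $O(L)$, and Lemma 2 applies. All steps use only linear programming and maximum flows. □

## 7. ALGORITHM ANALYSIS

It remains to choose the words. A *random word* picks one channel uniformly and independently from each row. If a channel set $C$ contains a fraction $\theta$ of the array, the inequality of arithmetic and geometric means gives

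$$\Pr[\text{a random word is contained in }C]\le\theta^I.\tag{5}$$

We write $\mathrm e$ for the base of the natural logarithm.

### 7.1 One Assignment for All Loads

**LEMMA 7.** *Let $\sigma=\mathrm e\,(4\mathrm e\max\{1,N/z\})^{1/I}$. With probability at least $2/3$, a list of $N$ independent random words has the following property: any $m\le z$ of its entries together contain at least $mI/\sigma$ channels.*

PROOF. Fix $1\le m\le\min\{z,N\}$. Put $t=z/m\ge1$ and $s=\lfloor mI/\sigma\rfloor$. We may assume $s\ge1$.

There are at most $(\mathrm eNt/z)^m$ choices of $m$ entries. The function $y\mapsto(\mathrm eIz/y)^y$ is increasing on $(0,Iz]$, so there are at most $(\mathrm e\sigma t)^{mI/\sigma}$ sets of $s$ channels. By (5), the chosen words lie in the chosen set with probability at most $(\sigma t)^{-mI}$. The probability of failure for this $m$ is therefore at most

$$\left[\frac{\mathrm eN}{z}\;t^{\,1+I/\sigma-I}\left(\frac{(\mathrm e\sigma)^{1/\sigma}}{\sigma}\right)^{I}\right]^m.$$

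Since $I\ge2$ and $\sigma\ge2$, the exponent of $t$ is nonpositive. Also $(\mathrm e\sigma)^{1/\sigma}\le\mathrm e$. The bracket is thus at most $(\mathrm eN/z)(\mathrm e/\sigma)^I\le1/4$. Summing over $m$ gives at most $1/3$. □

**THEOREM 1.** *Suppose that the network has fast short links, and let $1\le\beta\le\infty$. A randomized algorithm, running in time polynomial in $n$ and $K$, outputs an $O(\rho_1)$-competitive assignment with probability at least $2/3$. On this event, the guarantee holds for all admissible load vectors simultaneously.*

PROOF. If $\rho_1=K/I$, use Corollary 1. Otherwise let $N=\lfloor\min\{\Delta,2\beta z\}\rfloor$. We partition the access nodes of each cell into at most $N$ groups, so that each group has traffic at most $4I$ for every admissible $l$.

If $\Delta\le2\beta z$, singletons suffice by (3). Otherwise put

$$\tau=\frac1{\beta z}\sum_{v\in Q}\hat l(v).$$

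A node whose forecast exceeds $\tau$ forms its own group. Add the other nodes to a group one at a time, and start a new group as soon as its total forecast exceeds $\tau$. All groups but one have forecast above $\tau$, so there are at most $\beta z+1\le2\beta z$ groups.

For admissible $l$, we have $\hat l\le\beta l$, so (3) gives $\lambda\tau\le2I$. A singleton has traffic at most $I$. Any other group has forecast at most $2\tau$, and hence traffic at most $4I$.

Draw one list of $N$ random words, and suppose that it satisfies Lemma 7. In every cell, give all members of the $k$-th group the $k$-th word. Suppose that the words of exactly $m$ groups of a cell lie in $C$. By (3), their traffic is at most

$$\min\{4Im,2Iz\}\le4I\min\{m,z\}\le4\sigma|C|.$$

The access congestion is therefore at most $4\sigma$ for every admissible $l$. Since $N/z\le2I\xi$ and $(2I)^{1/I}\le2$, we have $\sigma=O(1+\xi^{1/I})$. Lemmas 1 and 6 complete the proof. □

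We do not give an efficient test for the property in Lemma 7. However, taking the columns in cyclic order as the words gives that property with $\sigma=\lceil N/z\rceil$. This yields a deterministic constant ratio whenever $\beta$ or $I\Delta/K$ is bounded.

### 7.2 A Random Assignment for a Fixed Load

**THEOREM 2.** *Suppose that the network has fast short links. A randomized algorithm that uses no forecast, and runs in time polynomial in $n$ and $K$, outputs $F$ with the following property. For every fixed load vector $l$, with probability at least $1-1/n$,*

$$\lambda_F(l)=\Omega(\lambda_{\rm sw}(l)/\rho_2).$$

PROOF. If $z=1$ or $\rho_2=K/I$, use Corollary 1. Otherwise give every access node an independent random word, and set

$$L=8+\frac{16\ln n}{I\ln z}=O(\rho_2).$$

By Lemmas 1 and 6, it suffices to bound the access congestion by $L$.

Fix a cell and a set $C$ of $s=\theta Iz$ channels of the array. If $s<I$, then $C$ contains no word. If $\theta\ge2/L$, then (3) already gives the required bound. We may therefore assume $s\ge I$ and $\theta<1/4$.

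The traffic confined to $C$ is a sum of independent variables in $[0,I]$. By (3) and (5), its mean is at most $2s\theta^{I-1}$. The Chernoff bound shows that it exceeds $Ls$ with probability at most

$$\left(\frac{2\mathrm e\,\theta^{I-1}}{L}\right)^{Ls/I}\le\theta^{Ls/2}.$$

There are at most $(\mathrm e/\theta)^s\le\theta^{-2s}$ choices of $C$. Failure at size $s$ thus has probability at most $\theta^{Ls/4}$.

The function $s\ln(Iz/s)$ is increasing in the range considered, so $\theta^s\le z^{-I}$. It follows that

$$\theta^{Ls/4}=\theta^{Ls/8}\cdot\theta^{Ls/8}\le z^{-LI/8}\,\mathrm e^{-s}\le n^{-2}\mathrm e^{-s}.$$

Sum over $s$ and over the at most $n$ cells. □

*Traffic from the gateways.* An output of Algorithm 1 is also a valid output for the network with all links reversed. The same assignment therefore serves traffic from the gateways, under the same forecast. Serving both directions costs a factor of two by time sharing.

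## 8. ARBITRARY LINK RATES

Without fast short links, traffic cannot be moved cheaply within a cell. We instead preserve the airtime of every individual link, up to a common factor.

Label the nodes greedily so that nodes within distance $3R_T$ have different labels. A disk of radius $3R_T$ meets $O(1)$ cells, so some number $N=O(\Delta)$ of labels suffices. We take $N\ge4$. Put

$$\zeta=\Big\lfloor\min\Big\{\sqrt{K/I},\ \frac{I}{48\ln N}\Big\}\Big\rfloor.$$

If $\zeta\ge1$, arrange $I\zeta\le K$ channels in $I$ rows and $\zeta$ columns. Draw an independent random word of this array for each label. Every node receives the word of its label.

**LEMMA 8.** *Let $\zeta\ge1$. With probability at least $2/3$, the following holds for every family of $m\le\zeta^2$ disjoint pairs of labels. At least $mI/(4\zeta)$ channels belong to both words of some pair in the family.*

PROOF. Fix the family and let $X$ count these channels. A given channel is counted with probability $1-(1-\zeta^{-2})^m\ge m/(2\zeta^2)$. Hence $\mathbb EX\ge mI/(2\zeta)$.

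Regard each combination of a pair and a row as a ball. It lands in the channel on which the two words agree in that row, or in a dummy bin if they disagree. The balls are independent, and $X$ counts the nonempty bins other than the dummy. For independent balls, the indicators of nonempty bins are negatively associated and satisfy the Chernoff bounds [6]. Therefore

$$\Pr\big[X<mI/(4\zeta)\big]\le\exp\big(-mI/(16\zeta)\big)\le N^{-3m}.$$

There are at most $N^{2m}$ families of size $m$, and $\sum_{m\ge1}N^{-m}\le1/3$. □

**THEOREM 3.** *For arbitrary rates and no forecast, a randomized algorithm running in time polynomial in $n$ and $K$ outputs, with probability at least $2/3$, an assignment with competitive ratio*

$$O\Big(\sqrt{K/I}+\frac{K\log\Delta}{I^2}\Big).$$

*The assignment depends only on the node positions. The guarantee also holds for arbitrary source–destination traffic.*

PROOF. If $\zeta=0$, then $I<48\ln N$ and the common assignment meets the bound. Otherwise assume the conclusion of Lemma 8. Let $x$ be any airtime vector satisfying (1) and (2).

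Fix a cell $Q$. The ends of all links with tail in $Q$ are pairwise within distance $3R_T$, so distinct ends have distinct labels. Let $E'$ be any set of these links, and take a maximal matching in $E'$, of size $m$. Its $2m$ ends touch every link of $E'$. Hence

$$\sum_{e\in E'}x(e)\le\min\{2mI,K\},\qquad \Big|\bigcup_{e\in E'}F(e)\Big|\ge\frac{I\min\{m,\zeta^2\}}{4\zeta}.$$

The first quantity is at most $\max\{8\zeta,\,4K/(I\zeta)\}$ times the second. Since $\zeta^2\le K/I$, this factor is at most $L=8K/(I\zeta)$.

By the max-flow min-cut theorem, each $x(e)$ can be divided among the channels of $F(e)$ with at most $L$ per cell and channel. Lemma 2 then realizes $x/(\chi L)$. The choice of $\zeta$ gives the stated bound on $L$. The argument applies to the airtimes of any schedule, whatever traffic it carries. □

## 9. LOWER BOUNDS

A *collision domain* is a set of nodes that are pairwise within distance $R_T$. Each channel supports only one transmission at a time in such a set. Adding channels to $F(v)$ cannot reduce throughput, so we assume $|F(v)|=I$. We again use the $I\times z$ array of Section 5.

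### 9.1 Fast Short Links

The networks in this subsection have all rates equal to $1$.

**THEOREM 4.** *For all $K\ge I\ge2$, $\Delta\ge2$ and $1\le\beta\le\infty$, there are a network with unit rates and at most $\Delta$ nodes, and a forecast, with the following property. Every assignment $F$ has an admissible $l$ for which $\lambda_{\rm st}(l)/\lambda_F(l)=\Omega(\rho_1)$.*

PROOF. If $\xi<4$, then $\rho_1<3$ and the claim is trivial. Otherwise place $N=\lfloor\xi z/2\rfloor$ routers and $z$ gateways in one collision domain. Then $N\ge\xi z/4\ge z$ and $N+z\le\Delta$. The forecast is $1$ at every router.

Given $F$, let $s=I+\lceil K(z/N)^{1/I}\rceil$. We claim that some set $U$ of $z$ routers holds at most $s$ channels in total. This is clear if $s\ge K$. Otherwise a uniformly random set of $s$ channels contains a given $F(v)$ with probability at least $((s-I)/K)^I\ge z/N$. The claim follows by averaging.

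Let $l$ be $1$ on $U$ and $1/\beta$ on the other routers, where $1/\infty=0$. All traffic leaving $U$ uses at most $s$ channels, so $\lambda_F(l)\le s/z$.

An assignment that knows $l$ can give each column to one gateway and one member of $U$, and distribute the other routers evenly over the columns. Since $\lceil N/z\rceil\le\beta$, each column has load at most $2$. Thus $\lambda_{\rm st}(l)\ge I/2$.

Finally, $s\le2I+2K\xi^{-1/I}$, so the ratio is at least

$$\frac{Iz}{2s}\ge\frac{K}{4s}\ge\frac1{16}\min\{K/I,\ \xi^{1/I}\}=\Omega(\rho_1).\qquad\square$$

**THEOREM 5.** *For all $K\ge I\ge2$ and $n\ge2$, there is a network with unit rates and at most $n$ nodes with the following property. For every distribution over assignments, some fixed $l$ satisfies $\lambda_{\rm st}(l)/\lambda_F(l)=\Omega(\rho_2)$ with probability at least $1/2$.*

PROOF. Let $P=\binom KI$ and $m=\min\{z,\lfloor\ln n/(3\ln2P)\rfloor\}$. Note that $\ln2P=O(I\log(2K/I))$. If $m\le1$, then $\rho_2=O(1)$ and the claim is trivial. Otherwise $m=\Omega(\rho_2)$.

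Take $(2P)^m$ distant collision domains, each with $2mP$ routers and $m$ gateways. The number of nodes is at most $(2P)^{3m}\le n$. Independently in each domain, give load $1$ to a uniformly random set of $m$ routers, and load $0$ to the rest. Pairing each loaded router with its own gateway and column shows that $\lambda_{\rm st}(l)\ge I$.

Fix $F$. In every domain, some $2m$ routers have the same channel set. All loaded routers of the domain lie among these with probability at least $(2P)^{-m}$. With probability at least $1-1/\mathrm e$, this occurs in some domain, and then $\lambda_F(l)\le I/m$. Averaging over the distribution of $F$ gives the required fixed $l$. □

### 9.2 Arbitrary Link Rates

The fast links in our last construction form a Matching-Contractor of the kind introduced by Assadi et al. [3]. In such a graph, certain sets of routers are well served by one matching, while their other links lead to few gateways. This defeats every sparse subgraph. A channel assignment is more powerful than a sparse subgraph, since a single shared channel can enable many links. Lemma 9 below limits that advantage.

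Fix an integer $p\ge1$, and assume $K\ge2I$. Set

$$k=\lfloor\log_2(K/I)\rfloor,\qquad m=2^k,\qquad w=\Big\lceil\frac{k}{p(p+1)}\Big\rceil,$$

$$d=\min\{\lfloor\sqrt m\rfloor,\ 4(p+1)I+1\},\qquad \Lambda=d^{1/p}\,2^{(p+1)w/2}.$$

Then $2^w\le\Lambda\le2^{(p+1)/2}m^{1/p}$.

Let $r=4^{p(p+1)}k$. There are sets $T_1,\dots,T_d\subseteq\{1,\dots,r\}$ of size $k$ whose pairwise intersections have size at most $w$, as in the designs of [13]. To see this, split the ground set into $k$ equal blocks and let each set choose one random element from each block. Two sets agree in $w$ or more blocks with probability at most $2^k4^{-p(p+1)w}\le1/m$. There are fewer than $m$ pairs of sets.

The network is one collision domain, defined as follows.

- The routers are the $N=2^r$ strings $a\in\{0,1\}^r$.
- The gateways are the $dm$ pairs $(t,y)$ with $1\le t\le d$ and $y\in\{0,1\}^{T_t}$. We call $t$ the *type* of the gateway.
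- For each $t$, router $a$ and gateway $g_t(a)=(t,a|_{T_t})$ are joined by *fast* links of rate $1$ in both directions.
- All other links have rate $1/K$.

A *cluster of type $t$* consists of the $m$ routers with given values outside $T_t$. On such a cluster, $g_t$ is injective, while each other map $g_{t'}$ takes at most $2^w$ values.

Fix $F$, and let $Y_i$ be the set of gateways holding channel $i$. Call $i$ *popular* if $|Y_i|>m/\Lambda$. Since $\sum_i|Y_i|\le Idm$, there are at most $Id\Lambda$ popular channels. Let $\nu(a,t)$ be the number of unpopular channels shared by $a$ and $g_t(a)$.

**LEMMA 9.** $\sum_{a,t}\nu(a,t)\le(p+1)IN$.

PROOF. Let $i$ be unpopular, and let $\deg_i(a)$ be the number of fast neighbors of $a$ in $Y_i$.

Consider $p+1$ distinct gateways. If two have the same type, they have no common fast neighbor. Otherwise they prescribe at least $(p+1)k-\binom{p+1}2w$ bits of any common fast neighbor. Summing over the $(p+1)$-subsets of $Y_i$ gives

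$$\sum_a\binom{\deg_i(a)}{p+1}\le|Y_i|\Big(\frac m\Lambda\Big)^p\cdot\frac{N\,2^{p(p+1)w/2}}{m^{p+1}}=\frac{|Y_i|\,N}{dm}.$$

Every nonnegative integer $y$ satisfies $y\le p+\binom y{p+1}$. Therefore

$$\sum_{a,t}\nu(a,t)=\sum_{i\text{ unpopular}}\ \sum_{a:\,i\in F(a)}\deg_i(a)\le pIN+\frac N{dm}\sum_i|Y_i|\le(p+1)IN.\qquad\square$$

**THEOREM 6.** *For every $\varepsilon>0$ there are constants $c_\varepsilon,C_\varepsilon>0$ such that the following holds whenever $I\ge2$ and $K\ge2I$. There is a network with symmetric rates and at most $(K/I)^{C_\varepsilon}$ nodes on which every assignment $F$ has a load vector $l$ with*

$$\frac{\lambda_{\rm st}(l)}{\lambda_F(l)}\ge c_\varepsilon\,(K/I)^{-\varepsilon}\max\Big\{\sqrt{K/I},\ \frac K{I^2}\Big\}.$$

*Moreover, for every distribution over assignments, some fixed $l$ satisfies this inequality with probability at least $1/2$.*

PROOF. Use the network above with $p=\lceil1/\varepsilon\rceil$. It has $N+dm\le m^{4^{p(p+1)}+1}$ nodes.

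For a cluster of type $t$, let $l$ be its indicator vector. Since $mI\le K$, each pair $a,g_t(a)$ with $a$ in the cluster can receive its own $I$ channels. Hence $\lambda_{\rm st}(l)\ge I$.

Now fix $F$. The clusters, each taken with its type, partition the $Nd$ pairs $(a,t)$ into equal parts. By Lemma 9, at least half of the clusters have average $\nu(a,t)$ at most $2(p+1)I/d$. Each such cluster contains a set $U$ of $m/2$ routers satisfying

$$\nu(a,t)\le\nu^*:=\lfloor4(p+1)I/d\rfloor.$$

We bound the flow that can leave $U$.

- Slow links carry at most $1$ in total, since at most $K$ transmissions are active at once.
- Fast links of types other than $t$ reach at most $d2^w$ gateways. They carry at most $Id2^w\le Id\Lambda$.
- Fast links of type $t$ carry at most $Id\Lambda$ on popular channels.
- Fast links of type $t$ carry at most $\nu^*m/2$ on unpopular channels.

The flow leaving $U$ is at least $\lambda_F(l)\,m/2$. Consequently

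$$\lambda_F(l)\le\frac{6Id\Lambda}{m}+\nu^*.$$

If $d=4(p+1)I+1$, then $\nu^*=0$. Otherwise $d^2\ge m/4$, and so $\nu^*\le16(p+1)Id/m$. In both cases, with constants depending only on $p$,

$$\frac{\lambda_{\rm st}(l)}{\lambda_F(l)}=\Omega\Big(\frac m{d\Lambda}\Big)=\Omega\big(m^{-1/p}\max\{\sqrt m,\ m/I\}\big).$$

Since $m\le K/I<2m$, this is the claimed bound. For every $F$ it holds for at least half of the clusters. The statement about distributions follows by averaging. □

On these networks $\log\Delta=O(\log(K/I))$, with a constant depending on $\varepsilon$. Theorems 3 and 6 therefore determine the exponent of the best ratio. Up to an arbitrarily small power of $K/I$, the ratio is $K/I^2$ for $I\le K^{1/3}$ and $\sqrt{K/I}$ for larger $I$.

## 10. RELATED WORK

We take our model and objective from Alicherry, Bhatia and Li [1]. Their algorithm and the heuristics of Raniwala et al. [15] compute an assignment for known loads. If radios can switch channels, there are algorithms with throughput guarantees that do not degrade with $K$ [8, 11, 18]. Constraints of the form (1) and (2) are standard in that literature.

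Marina and Das [12] proposed traffic-independent assignment as a topology control problem. Das, Vijayakumar and Roy [5] minimize the sizes of collision domains. Wellons [19] studies oblivious routing in mesh networks, including multi-radio models. In our problem the routes adapt and the channels do not. To our knowledge, competitive ratios of the kind determined here were not previously known.

Kyasanur and Vaidya [10] derive capacity scaling laws in terms of the numbers of channels and radios. Bhandari and Vaidya [4] analyze random networks in which nodes are restricted to subsets of the channels, including random subsets. The closest work to our backbone is that of Urgaonkar et al. [17]. They consider $N$ nodes in one collision domain, with equal rates and unknown random source–destination pairs. A fixed overlay with two radios gives them per-node throughput $\Theta(1/\log^2N)$, when sufficiently many channels are available. We also build a fixed overlay, inside each cell. Our guarantees cover multi-hop networks with arbitrary node positions and worst-case gateway loads.

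Several of our tools are classical. Lemma 7 and the averaging step in Theorem 4 follow the usual upper and lower bound arguments for dispersers [14]. The access analysis in Theorem 2 follows the method used for random duplicate allocation on parallel disks [16].

Konrad and Rosén [9] introduced sparse subgraphs that approximately preserve load balancing for every set of clients. Assadi et al. [3] characterized the obstructions to such subgraphs as Matching-Contractors, and constructed them from strings and set systems with small intersections. Further constructions appear in [7]. The graph in Section 9.2 is an instance of the idea in [3]. Our addition is the analysis of shared channels, which produces the two regimes of Theorem 6.

## 11. CONCLUSION AND FUTURE WORK

We have bounded the throughput lost by fixing channels before the traffic is known. For gateway traffic with fast short links, the worst-case loss is determined up to a constant factor. It is constant with two radios at density $O(K)$, and it grows at most as the $I$-th root of the excess density or the forecast error. For arbitrary rates and no forecast, a loss polynomial in $K/I$ is unavoidable, and we have determined its exponent on networks of polynomial size.

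Three questions remain. The bounds for arbitrary rates differ by a factor $(K/I)^\varepsilon$, which we have not removed. We do not know the optimal dependence on the forecast error for arbitrary rates. Finally, our guarantees are worst-case over networks, and it would be useful to approximate the best competitive ratio of a given network.
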